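\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}

\title{A Short Proof of the Heavy Traffic Limit for a Closed Network\\ with Single-Server and Infinite-Server Stations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the diffusion limit of Alwan and Ata for a closed network with exponential service times, in which jobs alternate between critically loaded single-server stations and infinite-server stations. We work under their assumptions. One contraction estimate for the stations' service clocks constructs the limit, controls the random time changes, and yields convergence. The statement needs one correction: in the driving Brownian motion, distinct stations of the same type have zero covariance.
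\end{abstract}

\section{Introduction}

This paper concerns a closed network in which jobs alternate, by Markovian routing, between $J$ single-server stations and $K$ infinite-server stations. In a ride-hailing interpretation, the former hold drivers waiting for passengers and the latter hold drivers on trips. Service times are exponential. The population and the single-server rates are of order $n$, the infinite-server rates are fixed, and every single server is critically loaded. Alwan and Ata \cite[Theorem 1]{AA} showed that if the diffusion-scaled initial states converge, then the scaled queue length and idleness processes converge to a reflected diffusion.

We prove this theorem by solving for the \emph{service clocks} of the stations. The clock of a station records the cumulative service effort spent there. It is proportional to the busy time at a single-server station, and to the integrated occupancy at an infinite-server station. Let $\theta^n$ be the scaled deviation of the clocks from their nominal values. The scaled state is a linear function of $\theta^n$ and a noise term. The noise is a sum of centered Poisson processes, evaluated at times that differ from deterministic ones by $n^{-1/2}\theta^n$. A single estimate for $\theta^n$, inequality \eqref{eq:contraction} below, therefore controls both the state and the time changes.

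Our statement differs from the one in \cite{AA} in the covariance matrix of the driving Brownian motion. The entries that link two distinct stations of the same type are zero, whereas the formulas printed in \cite{AA} can be positive. Whenever the two matrices differ, the printed statement contradicts conservation of jobs (Proposition~\ref{prop:cov}). We prove the full theorem with the corrected matrix.

\subsection{Literature Review}

Closed networks with one infinite-server station were studied with martingale methods by Kogan and Liptser \cite{KL} and, for general service times at that station, by Krichagina and Puhalskii \cite{KP}. Mandelbaum and Pats \cite{MP} developed fluid and diffusion limits for state-dependent Markovian networks. We use none of these limit theorems.

The closest work is \cite{AA}, which contains the only proof of the theorem known to us. That proof constructs a regulator map by successive approximations, with an induction over time intervals. Separate arguments then establish uniqueness, continuity in the $J_1$ topology, and preservation of continuous paths. The map is applied once under fluid scaling and again under diffusion scaling, with the routing noise evaluated along time-changed service processes.

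We keep two ideas from \cite{AA}: the continuous mapping approach, and the elimination of idleness by one-dimensional reflection. Our fixed-point equation is an integrated form of their equation (56). The proof is shorter for three reasons. First, one inequality replaces the four arguments about the regulator map. We need continuity only at continuous inputs, so no time deformations appear; we do not reprove their continuity result at discontinuous inputs. Second, the same inequality bounds the clock errors directly, so there is no fluid model to analyze. Third, splitting service completions by destination removes the separate routing noise and its nested time changes. It also displays the covariance matrix.

The individual devices are known. Representations by time-changed Poisson processes are treated by Ethier and Kurtz \cite[Chapter 6]{EK}. Pang, Talreja, and Whitt \cite[Sections 5.2 and 6.1]{PTW} explain how stochastic boundedness gives convergence of time changes. Reed and Ward \cite{RW} study regulator maps with state-dependent drift. The exponentially weighted norm is due to Bielecki \cite{Bi}, and Wang and Chakraborty \cite{WC} recently applied it to a scalar reflection problem with memory. Our contribution is the short proof obtained by applying these devices to the clocks, together with the corrected covariance.

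Section~\ref{sec:model} describes the network, and Section~\ref{sec:main} states the theorem. Section~\ref{sec:aux} contains the contraction estimate, and Section~\ref{sec:conv} deduces convergence. Appendix~\ref{app:cov}, which the proof does not use, compares the two covariance matrices.

\medskip
\noindent\textbf{Notation and Technical Preliminaries.}
Vectors are rows, and $e_a$ is the $a$th unit vector. Let $D^r$ be the space of c\`adl\`ag paths $[0,\infty)\to\R^r$ with the $J_1$ topology, and let $D=D^1$. Convergence to a continuous path in $D^r$ is equivalent to locally uniform convergence. Put
\[
\|x\|_T=\sum_a\sup_{t\le T}|x_a(t)|,\qquad
\psi(y)(t)=\sup_{s\le t}[-y(s)]^+ .
\]
The map $\psi$ acts coordinatewise on vectors. It preserves continuity, and for $y,y'\in D$,
\begin{equation}\label{eq:psi}
|\psi(y)(t)-\psi(y')(t)|\le\sup_{s\le t}|y(s)-y'(s)|.
\end{equation}
Besides Banach's fixed-point theorem, we use the following textbook facts.

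\begin{itemize}
\item[(F1)] \emph{Skorokhod's lemma} \cite[Section 6.2]{CY}. If $y\in D$ and $y(0)\ge0$, then $\psi(y)$ is the unique nondecreasing $u\in D$ with $u(0)=0$, $y+u\ge0$, and $\int_0^\infty\mathbf 1_{\{y+u>0\}}\,du=0$.

\item[(F2)] \emph{Poisson processes} \cite{Ki,Wh}. Sorting the points of a unit-rate Poisson process by independent, identically distributed marks gives independent Poisson processes, whose rates are the mark probabilities. If $N$ is Poisson with rate $p$, then $n^{-1/2}(N(nt)-pnt)$ converges weakly in $D$ to a driftless Brownian motion with variance parameter $p$.

\item[(F3)] \emph{Weak convergence} \cite[Sections 3.4 and 11.4]{Wh}. In separable metric spaces, two weakly convergent sequences converge jointly if they are independent or if one limit is deterministic. Suppose that $Y^n\Rightarrow Y$, that $Y$ takes values in a closed set at each point of which $h$ is continuous, and that each $h(Y^n)$ is a random element. Then $h(Y^n)\Rightarrow h(Y)$.
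\end{itemize}
The last assertion needs no further measurability of $h$. Indeed, for closed $A$, the portmanteau theorem gives $\limsup_n\Prob(h(Y^n)\in A)\le\Prob(Y\in\overline{h^{-1}(A)})=\Prob(h(Y)\in A)$.

\section{Queueing Network Model}\label{sec:model}

We use the model of \cite{AA}, with one set of labels for both types of station.

\subsection{Model Primitives}

The single-server stations are $j\in\cJ=\{1,\dots,J\}$, with service rates $\mu_j>0$. The infinite-server stations are $k\in\cK=\{J+1,\dots,J+K\}$, with rates $\eta_k>0$ per job. The indices $a,b$ run over all stations, and $\eta=\max_k\eta_k$. The routing matrix is
\[
P=(p_{ab})=\begin{pmatrix}0&P_1\\ P_2&0\end{pmatrix},
\]
where $P_1=(p_{jk})$ and $P_2=(p_{kj})$ are stochastic matrices. The entries of $P_2$ are written $q_{kj}$ in \cite{AA}.

Each station $a$ has a unit-rate Poisson process of service completions and an i.i.d.\ sequence of destinations with law $(p_{ab})_b$. These primitives and the initial state are mutually independent. Mark the $l$th Poisson point of station $a$ with its $l$th destination, and let $N_{ab}(t)$ count the points in $[0,t]$ marked $b$. By (F2), the $N_{ab}$ are independent Poisson processes with rates $p_{ab}$. In the notation of \cite{AA}, they are $\Phi_{jk}\circ N_j$ and $\Psi_{kj}\circ M_k$, so the sample paths of the network are unchanged.

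\subsection{State Dynamics}

Let $Q_j(t)\ge0$ and $V_k(t)\ge0$ be the numbers of jobs at the stations, and put $Z=(Q,V)$. Let $I_j(t)$ be the cumulative idle time of server $j$. The service clocks are
\[
S_j(t)=\mu_j\big(t-I_j(t)\big),\qquad S_k(t)=\eta_k\int_0^tV_k(s)\,ds.
\]
A move from $a$ to $b$ changes the state by $e_b-e_a$, so
\begin{equation}\label{eq:dynamics}
Z(t)=Z(0)+\sum_{a,b}N_{ab}\big(S_a(t)\big)(e_b-e_a).
\end{equation}
In particular, the population is constant in time. As in \cite{AA}, we allow any scheduling policy for which
\begin{equation}\label{eq:policy}
I_j(0)=0,\qquad 0\le I_j(t)-I_j(s)\le t-s\quad(s\le t),\qquad
\int_0^\infty\mathbf 1_{\{Q_j>0\}}\,dI_j=0 .
\end{equation}
Every clock is then continuous and nondecreasing.

\section{Heavy Traffic Assumption and Main Result}\label{sec:main}

Consider a sequence of such networks, with a superscript $n$ marking the $n$th. Put $m_k=\eta_k^{-1}\sum_j\mu_jp_{jk}$.

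\begin{assumption}[Heavy traffic]\label{as:ht}
The $n$th network has routing matrix $P$ and service rates $n\mu_j$ and $\eta_k$. Moreover, $\sum_k\eta_km_kp_{kj}=\mu_j$ for every $j\in\cJ$, and $\sum_km_k=1$.
\end{assumption}

The diffusion-scaled processes are
\[
\hat Q^n_j=n^{-1/2}Q^n_j,\qquad \hat V^n_k=n^{-1/2}(V^n_k-nm_k),\qquad
\hat I^n_j=\sqrt n\,I^n_j,\qquad \hat Z^n=(\hat Q^n,\hat V^n).
\]

\begin{assumption}[Initial conditions]\label{as:init}
There is a random vector $Z^*(0)$ such that $\hat Z^n(0)\Rightarrow Z^*(0)$.
\end{assumption}

Define the nominal rates $\lambda_j=\mu_j$ and $\lambda_k=\eta_km_k$. Assumption~\ref{as:ht} and the definition of $m_k$ give $\lambda P=\lambda$. Put $\tau^n=S^n/n$, $\tau^*(t)=\lambda t$, and $\theta^n=\sqrt n\,(\tau^n-\tau^*)$. In coordinates,
\begin{equation}\label{eq:theta}
\theta^n_j=-\mu_j\hat I^n_j,\qquad \theta^n_k=\eta_k\int_0^\cdot\hat V^n_k(s)\,ds .
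\end{equation}
With $\hat N^n_{ab}(t)=n^{-1/2}(N_{ab}(nt)-p_{ab}nt)$, define the noise
\begin{equation}\label{eq:noise}
X^n=\hat Z^n(0)+\sum_{a,b}(\hat N^n_{ab}\circ\tau^n_a)(e_b-e_a).
\end{equation}
Centering the Poisson processes in \eqref{eq:dynamics} gives $\hat Z^n=X^n+\sqrt n\,(\tau^nP-\tau^n)$. Since $\tau^*P=\tau^*$, this is
\begin{equation}\label{eq:balance}
\hat Z^n=X^n+\theta^nP-\theta^n .
\end{equation}

Let $X^*=(\xi^*,\zeta^*)$ be a driftless Brownian motion in $\R^{J+K}$ that starts at $Z^*(0)$, has increments independent of $Z^*(0)$, and has covariance matrix
\begin{equation}\label{eq:Sigma}
\Sigma=\sum_{a,b}\lambda_ap_{ab}\,(e_b-e_a)^{\top}(e_b-e_a).
\end{equation}
Thus $\Sigma_{aa}=2\lambda_a$, and $\Sigma_{ab}=-\lambda_ap_{ab}-\lambda_bp_{ba}$ for $a\ne b$.

\begin{theorem}[Alwan and Ata, with corrected covariance]\label{thm:main}
Under Assumptions~\ref{as:ht} and~\ref{as:init}, $(\hat Q^n,\hat I^n,\hat V^n)\Rightarrow(Q^*,I^*,V^*)$ in $D^{2J+K}$. The limit has continuous paths in $\R_+^{2J}\times\R^K$. It is the pathwise unique solution of the following equations, for $j\in\cJ$, $k\in\cK$, and $t\ge0$:
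\begin{align}
Q^*_j(t)&=\xi^*_j(t)+\sum_kp_{kj}\eta_k\int_0^tV^*_k(s)\,ds+\mu_jI^*_j(t),\label{eq:Q}\\
V^*_k(t)&=\zeta^*_k(t)-\eta_k\int_0^tV^*_k(s)\,ds-\sum_jp_{jk}\mu_jI^*_j(t),\label{eq:V}\\
I^*_j(t)&=\mu_j^{-1}\psi\Big(\xi^*_j+\sum_kp_{kj}\eta_k\int_0^\cdot V^*_k(s)\,ds\Big)(t),\label{eq:I}\\
0&=\int_0^\infty\mathbf 1_{\{Q^*_j(s)>0\}}\,dI^*_j(s).\label{eq:comp}
\end{align}
\end{theorem}

The next statement shows that the correction cannot be avoided.

\begin{proposition}\label{prop:cov}
Suppose that Assumptions~\ref{as:ht} and~\ref{as:init} hold, and let $\tilde\Sigma$ be the matrix in \cite[(40)--(44)]{AA}. It agrees with $\Sigma$ except possibly at entries linking distinct stations of the same type. If $\tilde\Sigma\ne\Sigma$, then Theorem~\ref{thm:main} is false with $\tilde\Sigma$ in place of $\Sigma$.
\end{proposition}

The proof is in Appendix~\ref{app:cov}.

\section{Auxiliary Results}\label{sec:aux}

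The clock deviations satisfy a closed system of equations. For a given $x\in D^{J+K}$, consider
\begin{equation}\label{eq:clock}
\theta_j=-\psi\big(x_j+(\theta P)_j\big)\quad(j\in\cJ),\qquad
\theta_k=\eta_k\int_0^\cdot(x+\theta P-\theta)_k(s)\,ds\quad(k\in\cK).
\end{equation}
Then $\theta^n$ solves \eqref{eq:clock} with $x=X^n$. The second equation follows from \eqref{eq:theta} and \eqref{eq:balance}. For the first, apply (F1) with $y=X^n_j+(\theta^nP)_j$ and $u=\mu_j\hat I^n_j=-\theta^n_j$. Here $y+u=\hat Q^n_j\ge0$ by \eqref{eq:balance}, and \eqref{eq:policy} supplies the remaining hypotheses.

\begin{lemma}\label{lem:clock}
For each $x\in D^{J+K}$, the system \eqref{eq:clock} has a unique solution $\theta=F(x)\in D^{J+K}$. If $x$ is continuous, so is $F(x)$. Moreover, $F(0)=0$ and, for every $T>0$,
\begin{equation}\label{eq:Lip}
\|F(x)-F(x')\|_T\le3e^{3\eta T}\|x-x'\|_T .
\end{equation}
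\end{lemma}

\begin{proof}
Split $x=(\xi,\zeta)$ and $\theta=(-u,w)$ into their $\cJ$ and $\cK$ coordinates, and put $(Hy)_k=\eta_k\int_0^\cdot y_k(s)\,ds$. Then \eqref{eq:clock} is equivalent to
\[
u=\psi(\xi+wP_2),\qquad w=G_x(w):=H\big(\zeta-\psi(\xi+wP_2)P_1-w\big).
\]
Note that $G_x(w)$ is always continuous. Fix $T$ and use the norm
\[
\|y\|_*=\sum_a\sup_{t\le T}e^{-3\eta t}|y_a(t)|,\qquad\text{for which}\qquad
e^{-3\eta T}\|y\|_T\le\|y\|_*\le\|y\|_T .
\]
In this norm, $\psi$ is $1$-Lipschitz by \eqref{eq:psi}. Right multiplication by $P_1$ or $P_2$ is $1$-Lipschitz because these matrices are stochastic. The map $H$ is $\frac13$-Lipschitz because $\eta_k\int_0^te^{3\eta s}ds\le\frac13e^{3\eta t}$. Hence
\begin{equation}\label{eq:contraction}
\|G_x(w)-G_{x'}(w')\|_*\le\tfrac13\|x-x'\|_*+\tfrac23\|w-w'\|_* .
\end{equation}
Taking $x'=x$, Banach's theorem gives a unique fixed point of $G_x$ in $C([0,T],\R^K)$. By uniqueness, the fixed points for different $T$ agree where both are defined. This determines $w$, and then $u$, on $[0,\infty)$. If $x$ is continuous, so is $u$. If $x=0$, then $\theta=0$ is the solution.

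For the solutions with inputs $x$ and $x'$, \eqref{eq:contraction} gives $\|w-w'\|_*\le\|x-x'\|_*$. Therefore $\|u-u'\|_*\le2\|x-x'\|_*$, and adding the two bounds proves \eqref{eq:Lip}.
\end{proof}

To recover the state from the clocks, define $f(x)=(Q,I,V)$ by
\begin{equation}\label{eq:f}
(Q,V)=x+\theta P-\theta,\qquad I_j=-\theta_j/\mu_j,\qquad\text{where }\theta=F(x).
\end{equation}
Under the substitution $\theta_j=-\mu_jI_j$ and $\theta_k=\eta_k\int_0^\cdot V_k(s)\,ds$, equations \eqref{eq:clock} and \eqref{eq:f} are exactly \eqref{eq:Q}--\eqref{eq:I} with input $x$. Thus $f(x)$ is the unique solution of those three equations. For the network, Lemma~\ref{lem:clock}, \eqref{eq:theta}, and \eqref{eq:balance} give
\begin{equation}\label{eq:rep}
\theta^n=F(X^n),\qquad(\hat Q^n,\hat I^n,\hat V^n)=f(X^n).
\end{equation}

\section{Main Convergence Results}\label{sec:conv}

By (F2), (F3), and Assumption~\ref{as:init},
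\begin{equation}\label{eq:fclt}
\big(\hat Z^n(0),(\hat N^n_{ab})\big)\Rightarrow\big(Z^*(0),(W_{ab})\big).
\end{equation}
Here the $W_{ab}$ are driftless Brownian motions started at zero, with variance parameters $p_{ab}$. They are independent of each other and of $Z^*(0)$.

\subsection{Convergence of the Clocks}

\begin{lemma}\label{lem:time}
For every $T>0$, $\|\tau^n-\tau^*\|_T\to0$ in probability.
\end{lemma}

\begin{proof}
The population equals $n+\sqrt n\sum_a\hat Z^n_a(0)$, so it is at most $2n$ with probability tending to one. On that event, $\tau^n_a(T)\le\kappa T$ for all $a$, where $\kappa=\max\{2\eta,\mu_1,\dots,\mu_J\}$. Then \eqref{eq:rep}, \eqref{eq:Lip} with $x'=0$, and \eqref{eq:noise} give
\[
\sqrt n\,\|\tau^n-\tau^*\|_T=\|F(X^n)\|_T
\le3e^{3\eta T}\Big(\sum_a|\hat Z^n_a(0)|+2\sum_{a,b}\|\hat N^n_{ab}\|_{\kappa T}\Big).
\]
The right-hand side is bounded in probability by \eqref{eq:fclt}.
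\end{proof}

\subsection{Convergence of the Queue Length and Idleness Processes}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\tau^*$ is deterministic, Lemma~\ref{lem:time} and (F3) allow us to adjoin $\tau^n\Rightarrow\tau^*$ to \eqref{eq:fclt}. For $z\in\R^{J+K}$, paths $\nu_{ab}\in D$, and continuous nondecreasing paths $\tau_a\ge0$, define
\[
h(z,\nu,\tau)=f\Big(z+\sum_{a,b}(\nu_{ab}\circ\tau_a)(e_b-e_a)\Big).
\]
This map is continuous at every point where all the $\nu_{ab}$ are continuous paths. Indeed, convergence $(z^n,\nu^n,\sigma^n)\to(z,\nu,\tau)$ to such a point is locally uniform. With $R=\sup_n\sigma^n_a(T)<\infty$, we have
\[
\|\nu^n_{ab}\circ\sigma^n_a-\nu_{ab}\circ\tau_a\|_T
\le\|\nu^n_{ab}-\nu_{ab}\|_R+\|\nu_{ab}\circ\sigma^n_a-\nu_{ab}\circ\tau_a\|_T\to0,
\]
and $f$ preserves locally uniform convergence by \eqref{eq:Lip} and \eqref{eq:f}. Now \eqref{eq:rep} and (F3) yield
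\[
(\hat Q^n,\hat I^n,\hat V^n)=h\big(\hat Z^n(0),\hat N^n,\tau^n\big)\Rightarrow f(X^*),\qquad
X^*(t)=Z^*(0)+\sum_{a,b}W_{ab}(\lambda_at)(e_b-e_a).
\]
Because the $W_{ab}$ are independent, this $X^*$ is a Brownian motion with covariance matrix \eqref{eq:Sigma}. By Section~\ref{sec:aux}, $(Q^*,I^*,V^*):=f(X^*)$ is continuous and is the unique solution of \eqref{eq:Q}--\eqref{eq:I}. Finally, $\xi^*(0)\ge0$ almost surely, since it is the weak limit of $\hat Q^n(0)\ge0$. Applying (F1) to \eqref{eq:Q} and \eqref{eq:I} gives $Q^*\ge0$, $I^*\ge0$, and \eqref{eq:comp}.
\end{proof}

\begin{remark}
The same proof covers the perturbed rates discussed in \cite[Section 3]{AA}. Suppose that server $j$ has rate $\mu^n_j$, where $n^{-1/2}(n\mu_j-\mu^n_j)\to c_j$. Keep the clock $n\mu_j(t-I^n_j(t))$, and replace $N_{jk}(t)$ by $N_{jk}(\mu^n_jt/(n\mu_j))$. The only effect is to add the drift $-p_{jk}c_jt/\mu_j$ to $W_{jk}(t)$ in \eqref{eq:fclt}. Hence $\xi^*_j$ gains the drift $c_jt$, and $\zeta^*_k$ gains the compensating drift $-\sum_jc_jp_{jk}t$.
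\end{remark}

\appendix
\section{Proof of Proposition~\ref{prop:cov}}\label{app:cov}

By $\lambda P=\lambda$, formulas (40) and (41) of \cite{AA} reduce to $\tilde\Sigma_{aa}=2\lambda_a$. Their formula (43) is $\tilde\Sigma_{jk}=-\lambda_jp_{jk}-\lambda_kp_{kj}$. These entries agree with $\Sigma$. For distinct stations $b,b'$ of the same type, their formulas (42) and (44) read
\[
\tilde\Sigma_{bb'}=\sum_a\lambda_ap_{ab}p_{ab'}\ge0,
\]
whereas $\Sigma_{bb'}=0$. The entries of $\Sigma$ sum to zero by \eqref{eq:Sigma}. So if $\tilde\Sigma\ne\Sigma$, the entries of $\tilde\Sigma$ have a positive sum. The coordinate sum of a Brownian motion with covariance $\tilde\Sigma$ is then not constant in time.

On the other hand, summing \eqref{eq:Q} and \eqref{eq:V} over all stations gives
\[
\sum_jQ^*_j+\sum_kV^*_k=\sum_j\xi^*_j+\sum_k\zeta^*_k .
\]
The left-hand side is the weak limit of the constant paths $\sum_a\hat Z^n_a$, so it is constant in time. This is a contradiction.\qed

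\medskip
For example, take $J=1$, $K=2$, $\mu_1=\eta_2=\eta_3=1$, and $p_{12}=p_{13}=\frac12$. Then $\tilde\Sigma_{23}=\frac14$, and the change in the limiting total population over $[0,t]$ would have variance $t/2$. The discrepancy comes from the proof of \cite[Lemma 4]{AA}, which treats the routing counts from one station to different destinations as asymptotically independent. These counts are multinomial. Their covariance of $-p_{ab}p_{ab'}$ per departure cancels the terms of $\tilde\Sigma_{bb'}$.

\end{document}
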